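# Detectable Fetch-and-Add with Constant Step Complexity and Polynomial-Time Recovery Would Solve Worst-Case Lattice Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Read, write, compare-and-swap and LL/SC all have durable, detectable implementations that take a constant number of steps. We show that, under a standard lattice assumption, fetch-and-add has no efficient implementation of this kind, even on a machine that provides fetch-and-add.

Consider $\ell$-bit fetch-and-add for $n$ processes, with arbitrary atomic instructions on words of $w=\mathrm{poly}(\ell)$ bits. Suppose an implementation runs in time $\mathrm{poly}(n,\ell)$, recovery included, and takes $O(1)$ amortized expected steps in executions *without crashes*. Then the shortest independent vectors problem can be approximated within a polynomial factor, on every lattice, in randomized polynomial time. This holds even if only one system-wide crash has to be tolerated.

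Under a subexponential hardness assumption for finding equal subset sums, and for $n$ subexponential in $\ell$, we obtain lower bounds of $\Omega(\log n/\log w)$ individual steps and $\Omega(\log\log n)$ amortized steps. An algorithm that uses two custom instructions matches the first bound when $w=\ell^2$.

Removing the assumptions would prove $\mathrm{P}\neq\mathrm{NP}$. Indeed, we give every read-modify-write instruction a wait-free detectable implementation that takes nine steps in crash-free executions and whose recovery solves an NP search problem. For swap and fetch-and-increment, that problem is solvable in polynomial time. Both of our algorithms use space that grows with the number of operations.

## 1 Introduction

In a machine with non-volatile memory, a crash erases a process's registers but leaves the memory intact. Suppose a process crashes around the instruction $r\gets\mathrm{FAA}(X,a)$. On restart it does not know whether $a$ was added to $X$, or what $r$ was. An implementation is *detectable* [10] if a recovery method answers these questions consistently with everything that other processes have seen. In this paper, *durable* means both durably linearizable [16] and detectable.

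Jayanti, Jayanti and Jayanti [18], following [3, 5], made writable CAS and LL/SC durable with constant-time operations and recovery. This suggests that every synchronization instruction might be made durable at constant cost. We show that this is unlikely, and that the obstacle is computational.

**Read-modify-write objects.** The state of a read-modify-write (RMW) object is an $\ell$-bit number $x$. An operation is a function $\varphi$; it replaces $x$ by $\varphi(x)$ and returns $x$. Besides CAS, the common examples are these:

- *swap*$(a)$, where $\varphi(x)=a$;
- *fetch-and-increment* (FAI), where $\varphi(x)=x+1 \bmod 2^\ell$;
- *fetch-and-add* (FAA), where $\varphi(x)=x+a \bmod 2^\ell$.

Crashes are rare, so we ask for much less than [18] achieves. Operations should take constantly many steps when nobody crashes, and recovery may take polynomial time.

**Previous work and the state-of-the-art.** Nahum et al. [24] built durable FAA from FAA and registers. Lev Lehman et al. [22] did the same for swap, with $\Theta(n)$ steps per operation. In both works recovery may block, and both prove that this is unavoidable for their primitives under independent crashes.

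Existing lower bounds leave our question open. Jayanti's $\Omega(\log n)$ bound [17] concerns machines without FAA. Ben-Baruch et al. [4] bound space. The lower bounds for recoverable locks [6, 7], and their consequences for detectable objects [9], count remote memory references in executions with many independent crashes. We know of no earlier super-constant bound on the crash-free steps of a durable RMW object that allows the instruction itself as a primitive.

**Our contributions.** Call an implementation *efficient* if it uses words of $w=\mathrm{poly}(\ell)$ bits and runs in time $\mathrm{poly}(n,\ell)$, recovery included. All lower bounds below count steps in crash-free executions. They allow randomization, arbitrary single-word instructions and blocking recovery.

1. *Fast operations force recovery to find collisions.* We turn any fast durable FAA into an algorithm that finds two subsets with the same sum in an arbitrary, sufficiently long list of integers (Theorems 4.3 and 5.5). These reductions are unconditional.
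2. *Durable FAA is not constant-time, assuming lattice hardness.* An efficient durable FAA with constant amortized step complexity would solve worst-case lattice problems (Corollary 6.1). An efficient constant-step transformation for all RMW instructions would break every collision-resistant hash function (Corollary 6.2).
3. *Quantitative bounds.* Under Hypothesis H of Section 6, efficient durable FAA needs $\Omega(\log n/\log w)$ individual steps and $\Omega(\log\log n)$ amortized steps, for infinitely many $\ell$ and $n$ subexponential in $\ell$. The first bound is unconditional for implementations that are oblivious to the addends. Algorithm DuraFAA matches it for $w=\ell^2$, using two custom instructions (Theorem 8.1).
4. *Only computation stands in the way.* Algorithm DuraRMW makes any RMW instruction durable and wait-free with nine crash-free steps, using CAS, FAI and a growing log (Theorem 7.2). It is efficient for swap and FAI. It is also efficient for FAA if $\mathrm P=\mathrm{NP}$.

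The word length is a parameter in these results. The conditional bounds say nothing about implementations whose recovery may take time $2^{\Theta(\ell)}$, as it may if $\ell=O(\log n)$. On the other hand, item 2 needs only $\mathrm{poly}(\ell)$ participants. It therefore fits the dynamic-joining setting of [18], where the word length is fixed first and costs are measured against the processes that actually join.

**Our approach.** A word of $w$ bits cannot record which of many processes have updated it. This alone gives no contradiction, because recovery is free to report any history that fits the evidence. DuraRMW exploits exactly this freedom.

We therefore compare two views of an execution. A fast operation sees only a few words, but its response commits the object to a sum. Recovery sees all of memory, and must exhibit a set of operations with that sum. We construct executions that look the same to the fast operation, but in which recovery cannot always exhibit the same set. Two of its answers then form a collision.

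### 1.1 Other Related Work

Chan, Giakkoupis and Woelfel [6] hide a process's step on a bounded word among the steps of processes that crash. Theirs is the closest earlier technique, and Section 5 uses the same principle. In our setting all crashes come after the steps being counted, and the hard instances must be computable efficiently.

Subset sums have long served as hash functions [15], with hardness derived from worst-case lattice problems [2, 11, 23]. Gibbons and Korach [12] showed that testing a history for linearizability is NP-complete. That does not bound the cost of recovery, since an implementation may record hints while it runs.

## 2 Model

There are $n$ asynchronous processes and $2^w$ non-volatile words of $w$ bits, initially zero. In a *step*, a process chooses a word and a function $f$, atomically replaces the word's content $u$ by $f(u)$, and learns $u$. The implemented object has $\ell\le w$ bits and initial state $0$.

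A crash erases a process's local state. It may occur at any time, including just after an invocation or just before a response. Each process numbers its operations $1,2,\dots$. After crashing in an operation, it calls Recover with that operation's number and arguments; some outside help of this kind is necessary [4]. Recover returns the operation's *outcome*, which is either a response or $\bot$. In the latter case the operation is *void*.

An implementation is *durable* if every history becomes linearizable once void operations are deleted and every other crashed operation is taken to respond when its recovery does.

Our algorithms tolerate any number of independent crashes. Our lower bounds assume correctness only in *one-crash runs*, which have four stages.

1. A fixed, crash-free setup creates the object and any per-process handles.
2. Some processes invoke one operation each and take at most $n$ steps each. Some of the finished operations respond.
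3. All processes crash.
4. A recovery procedure is given the memory and the pending operations, with their owners and arguments. It runs undisturbed and outputs an outcome for each of them.

Running the Recover methods in round-robin order is one such procedure. With the interface of [18], the setup calls Detect, and the recovery calls Recover and Detect and repeats any operation that is reported safe to repeat.

Implementations may use random tapes, but must be correct for all tapes. An implementation has *running time* $\tau$ if, in every one-crash run, each of the following can be computed in time $\tau$: the setup, any step together with its local computation, any operation $\varphi$, and the entire recovery.

Step complexity is measured without crashes, with one operation per process. A *schedule* is an infinite sequence of process names chosen independently of the tapes; turns of finished processes are skipped. Let $X_i$ be the number of steps taken by process $i$.

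- The *individual step complexity* is at most $t$ if $\mathbb E[X_i]\le t$ for every $i$ and every schedule.
- The *amortized step complexity* is at most $t$ if $\mathbb E[\sum_iX_i]\le tn$ for every schedule.

A uniform family of implementations, one for each $\ell$ and each $n\le2^{\ell-1}$, is *efficient* if $w\le\mathrm{poly}(\ell)$ and $\tau\le\mathrm{poly}(n,\ell)$.

## 3 Ascending operations and collisions

In Sections 3–5, process $i$ performs operation $\varphi_i$, and we identify the process with its operation.

The list $\varphi_1,\dots,\varphi_n$ is *ascending* if, whenever operations with distinct indices are applied in sequence from state $0$, each one strictly increases the state. A *collision* is a pair of such sequences that have different sets of indices and lead to the same state. Additions of positive integers with total less than $2^\ell$ are ascending. For them, a collision is a pair of distinct subsets with the same sum.

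Consider a one-crash run in which operation $i$ responds with $v$. The run's *account of $v$* lists the operations whose response, given before the crash or by recovery, is less than $v$. It lists them in increasing order of response.

**Lemma 3.1.** *For an ascending list, the account of $v$ leads from state $0$ to state $v$. It contains only invoked operations, and it contains every operation that responded before $i$ was invoked.*

*Proof.* After recovery, every non-void operation has a response. Responses strictly increase along a linearization, so the account is exactly the part of the linearization that precedes $i$. ∎

## 4 The reduction for individual step complexity

### 4.1 Intuitive description of the adversary

The adversary runs $T$ rounds, keeping only a small random fraction of the processes from each round to the next. An observer then performs its operation and obtains $v$.

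Suppose that all accounts of $v$ that we can compute have the same set $S$. This set omits the many processes that never started, and includes the survivors that finished. So, for some round $j$, membership in $S$ is correlated with having been selected for round $j$.

However, very few of the words updated in round $j$ are accessed in later rounds or by the observer. Deleting the round's steps on all other words leaves $v$ unchanged, and leaves too little information in memory to produce that correlation.

### 4.2 Proof outline

Fix an ascending list and an integer $T\ge1$. Put
$$K=80wT^3,\qquad N_j=K^{T+1-j}\quad(0\le j\le T+1),$$
and assume $n>N_0$. Process $n$ is the *observer*. Let $A_0=\{1,\dots,N_0\}$. For $1\le j\le T$, let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $N_j$. Let $A_{T+1}=\emptyset$, and write $\rho_j(S)=|S\cap A_j|/N_j$.

**The run $E_0$.** The members of $A_1$ invoke their operations. In round $j=1,\dots,T$, each unfinished member of $A_j$ takes one step, in order of name. Every operation that has finished then responds. The observer invokes its operation and runs alone for at most $T$ steps. If it does not finish, the experiment fails. Otherwise it responds with some value $v$, and the crash occurs.

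**The runs $E_1,\dots,E_T$.** Let $W_j$ be the set of words accessed in $E_0$ by the observer, or by members of $A_{j+1}$ in rounds $j,\dots,T$. In $E_j$, all of $A_0$ invoke their operations. The steps are those of $E_0$, except that the steps of round $j$ on words outside $W_j$ are deleted. Only the observer responds before the crash.

**Lemma 4.1.** *For $1\le j\le T$, $E_j$ is a one-crash run in which the observer responds with $v$. Its memory at the crash differs from the memory at the start of round $j$ in at most $2TN_{j+1}$ words.*

Let $S_j$ be the set of operations in $E_j$'s account of $v$.

**Lemma 4.2.** *For $1\le j\le T$, the probability that the observer finishes and $\rho_j(S_j)>\rho_{j-1}(S_j)+1/(4T)$ is at most $e^{-5T}$.*

**Theorem 4.3.** *Let $T\ge1$ be an integer and let $n>(80wT^3)^{T+1}$. Suppose a durable $n$-process RMW implementation has running time $\tau$ and individual step complexity at most $T/8$. Then a collision in any given ascending list of $n$ of its operations can be found, with probability at least $1/2$, in time $\mathrm{poly}(n,w,\tau)$.*

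The proofs are in Appendix A.1.

## 5 The reduction for amortized step complexity

### 5.1 Intuitive description of the adversary

In Section 4 almost all processes stop early, so that argument says nothing about average cost. We now let almost every process run, in a single random execution $X$. Let $v$ be the largest response in $X$. An account of $v$ contains every other finished operation.

We then pick a finished operation $k$ and *forge* a memory image from which $k$ has been erased. Lightly used words that $k$ may have influenced are rolled back. Heavily used words keep their values. Their values can usually be produced without $k$'s influence, by a different choice of which processes took their last step.

We do not know how to find that choice efficiently, and we do not need to. If it exists, the forged image belongs to a genuine run. Recovery must then return an account of $v$ that omits $k$.

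### 5.2 Proof outline

Fix an ascending list and an integer $T\ge1$. Put $\varepsilon=1/(32T)$ and $\kappa=w/\varepsilon^5$, and assume $n\ge\kappa^{4^T}$. Define integers
$$b_1=1,\qquad g_j=\frac{wb_j}{\varepsilon^2},\qquad h_j=\frac{b_j^2g_j}{\varepsilon^3},\qquad b_{j+1}=h_jb_j=\kappa b_j^4 .$$
Then $b_{T+1}=\kappa^{(4^T-1)/3}<n/2$.

**The run $X$.** All processes invoke their operations. In round $j=1,\dots,T$, each process not yet halted is *halted* permanently with probability $\varepsilon$, independently of everything else. The remaining unfinished processes take one step each, in the order of a fresh uniformly random permutation $\pi_j$ of all processes. After round $T$, the finished operations respond and the crash occurs.

Let $P_j(x)$ be the set of processes that, at the start of round $j$, are neither halted nor finished and are about to access word $x$. It includes those that round $j$ goes on to halt.

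Word $x$ is *crowded* in round $j$ if $|P_j(x)|\ge h_j$. In that case we cut $P_j(x)$, in the order $\pi_j$, into consecutive *groups* of size $g_j$, with the last group absorbing the remainder. Every group has fewer than $2g_j$ members.

**Labels.** Each process and each word carries a set of process names. Initially $\Lambda_1(p)=\{p\}$ and $\Lambda_1(x)=\emptyset$. Round $j$ updates the labels as follows.

- If $x$ is not crowded, then $x$ and all members of $P_j(x)$ get the new label $\Lambda_j(x)\cup\bigcup_{p\in P_j(x)}\Lambda_j(p)$.
- If $x$ is crowded, it keeps its label. All members of a group $G$ at $x$ get the new label $\Lambda_j(x)\cup\bigcup_{p\in G}\Lambda_j(p)$.
- All other labels stay the same.

We write $\Lambda_{j+1}$ for the resulting labels.

**Lemma 5.1.** *Labels only grow, and every label $\Lambda_j(\cdot)$ has at most $b_j$ elements.*

Consider a group $G$ at $x$, and let $u$ be the value of $x$ in $X$ just before $G$'s turns. For $Y\subseteq G$, let $F_G(Y)$ be the value obtained from $u$ by applying the pending steps of the members of $Y$ in the order $\pi_j$. Let $Y_G$ be the set of members that actually step. Call $p\in G$ *essential* if it belongs to every $Y\subseteq G$ with $F_G(Y)=F_G(Y_G)$.

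**Definition 5.2.** Operation $k$ is *spoiled* if, for some group $G$ of some round $j$, one of the following holds:

1. $k\in\Lambda_j(p)$ for an essential $p\in G$;
2. $k\in\Lambda_j(p)$ for two different $p\in G$.

**Lemma 5.3.** *The expected number of spoiled operations is at most $3\varepsilon Tn$.*

**The forged image $M_k$.** If $k\notin\Lambda_{T+1}(x)$, word $x$ has the value it has at the crash of $X$. Otherwise it has the value it had in $X$ at the start of the round in which $k$ entered its label.

**Lemma 5.4.** *Suppose $k$ is not spoiled, operation $i$ responds with $v$ in $X$, and $k\notin\Lambda_{T+1}(i)$. Then there is a one-crash run in which all operations except $k$ are invoked, only $i$ responds before the crash, its response is $v$, and the memory at the crash is $M_k$.*

**Theorem 5.5.** *Let $T\ge1$ be an integer and let $n\ge\big(w(32T)^5\big)^{4^T}$. Suppose a durable $n$-process RMW implementation has running time $\tau$ and amortized step complexity at most $T/8$. Then a collision in any given ascending list of $n$ of its operations can be found, with probability at least $1/2$, in time $\mathrm{poly}(n,w,\tau)$.*

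The proofs are in Appendix A.2.

## 6 Lower bounds for durable objects

The problem $\mathrm{SIVP}_\alpha$ asks for $d$ linearly independent vectors in a given $d$-dimensional lattice, such that the longest is at most $\alpha$ times as long as necessary. We use the following form of the results of Ajtai [2] and of Micciancio and Regev [23].

**Fact** (Gentry, Peikert and Vaikuntanathan [11]). *Let $n$, $\beta$ and $q$ be polynomially bounded in $d$, with $q$ prime and $q\ge\beta\cdot\omega(\sqrt{d\log d})$. Suppose a randomized polynomial-time algorithm, given a uniform $A\in\mathbb Z_q^{d\times n}$, finds with non-negligible probability a nonzero $z\in\mathbb Z^n$ with $Az\equiv0\pmod q$ and $\|z\|_2\le\beta$. Then $\mathrm{SIVP}_\alpha$ can be solved on every lattice in randomized polynomial time, for some $\alpha=\beta\cdot\tilde O(\sqrt d)$.*

**Corollary 6.1.** *If an efficient family of durable FAA implementations has constant amortized step complexity, then $\mathrm{SIVP}_{\alpha}$ can be solved in randomized polynomial time for some $\alpha=\mathrm{poly}(d)$.*

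*Proof.* Let $t$ be the constant and let $T=\lceil8t\rceil$. Take $\ell=d^2$. Since $w=\mathrm{poly}(d)$, there is a constant $c$ such that $n=d^c$ satisfies the inequality of Theorem 5.5 for all large $d$. Take a prime $q\in[nd,2nd]$, and put $B=nq$.

Given $A$ with entries in $\{0,\dots,q-1\}$, let process $i$ add
$$a_i=B^d+\sum_{r=0}^{d-1}A_{r,i}B^r .$$
The addends are positive, and their total is less than $B^{d+1}$, which is less than $2^\ell$ for large $d$. With probability at least $1/2$, Theorem 5.5 yields distinct sets $S,S'$ with equal sums.

No carries occur when the addends are summed in base $B$. Hence $z=\mathbf 1_S-\mathbf 1_{S'}$ satisfies $Az=0$. It is nonzero and $\|z\|_2\le\sqrt n$, so the Fact applies with $\beta=\sqrt n$. ∎

**Corollary 6.2.** *Suppose a polynomial-time transformation turns every RMW instruction, given as a circuit, into durable implementations with constant amortized step complexity, word size $\mathrm{poly}(\ell)$, and running time polynomial in $n$ and the circuit size. Then collision-resistant hash functions do not exist.*

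*Proof.* It suffices to find a collision in any given circuit $H:\{0,1\}^{2d}\to\{0,1\}^d$. Let the state be a pair $(c,y)$ of $d$-bit numbers, with $c$ more significant, and let $\varphi_i(c,y)=(c+1,H(y,i))$. For $n<2^d$ this list is ascending.

Theorem 5.5, with $n=\mathrm{poly}(d)$, finds two different sequences that reach the same state. Their lengths are equal, since the counters agree. As in [8], the last position at which their inputs to $H$ differ is a collision of $H$. ∎

For quantitative bounds we need a stronger assumption.

**Hypothesis H.** There is a constant $\gamma\in(0,1)$ for which no randomized $\mathrm{poly}(n)$-time algorithm does the following for all large $\ell$. Given any $n=2^{\lfloor\ell^\gamma\rfloor}$ positive integers with total less than $2^\ell$, it finds two distinct subsets with equal sums with probability at least $1/2$.

For comparison, the differencing method [19] uses $2^{\Theta(\sqrt\ell)}$ integers. Vafa and Vaikuntanathan [25] derive the hardness of the closely related number balancing problem, in the range corresponding to $\gamma<1/3$, from subexponential lattice assumptions.

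**Corollary 6.3.** *Assume Hypothesis H. For every efficient family of durable FAA implementations there are infinitely many $\ell$ such that, with $n=2^{\lfloor\ell^\gamma\rfloor}$, the individual step complexity is $\Omega(\log n/\log w)$ and the amortized step complexity is $\Omega(\log\log n)$.*

*Proof.* Here $\log n\le w$ and $\log w=O(\log\log n)$. So the largest $T$ allowed by Theorem 4.3 is $\Omega(\log n/\log w)$, and the largest allowed by Theorem 5.5 is $\Omega(\log\log n)$. Run both reductions with these values. If, for all large $\ell$, one of the two complexities were at most the corresponding $T/8$, this would refute Hypothesis H. ∎

Call an FAA implementation *oblivious* if the following holds in one-crash runs with ascending addends. Once the tapes and the schedule are fixed, the addends do not affect the sequence of words each operation accesses, the set of void operations, or the relative order of the responses.

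**Corollary 6.4.** *If $2^\ell>n+1$ and $n>(80wT^3)^{T+1}$, every oblivious durable FAA implementation has individual step complexity greater than $T/8$, whatever its running time.*

*Proof.* Suppose not, and let all addends be $1$. The proof of Theorem 4.3 gives tapes, sets $A_1,\dots,A_T$ and an index $j$ such that $S_0\ne S_j$ and the two sets have equal sums.

Change one addend in their symmetric difference to $2$. By obliviousness, $W_j$, $S_0$ and $S_j$ stay the same. By Lemmas 3.1 and 4.1 the two sums are still equal. But exactly one of them has changed. ∎

## 7 DuraRMW: any instruction in nine crash-free steps

### 7.1 Intuitive description of Algorithm DuraRMW

The algorithm has a fast path and a slow path [21]. On the slow path, processes agree on a history using CAS, as in universal constructions [13].

An operation takes a *ticket*, announces itself, applies the hardware instruction to the current *epoch's* cell, and writes a *note* containing its response. If the epoch has not been sealed, it returns.

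A recovering process seals the epoch and collects the notes and announcements. It does not try to learn what really happened. It finds some order of the announced operations that fits the notes, and proposes a new epoch that starts from the result.

Each epoch $e$ has an immutable *plan*, which is a sequential history of (ticket, response) pairs. Its cell initially holds the state reached by that plan.

**Algorithm 1: DuraRMW.** The handle $h$ is one word, initially $(0,0)$, and $k$ is the operation's number.

```
Clock = 1;  Op[s] = Note[s] = Fin[s] = ⊥ for every ticket s
epoch fields: plan, cell, sealed (initially false), next (initially null)
Cur = an epoch with an empty plan and cell = 0

procedure Apply(h, k, φ)
 1   s ← FAI(Clock)
 2   h ← (k, s)
 3   Op[s] ← φ
     loop
 4      e ← Cur
 5      r ← Fin[s];  if r ≠ ⊥ then return r
 6      r ← apply the instruction φ to e.cell
 7      c ← Clock
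 8      Note[s] ← (e, r, c)
 9      if not e.sealed then return r
10      Close(e)

procedure Recover(h, k)
11   (k', s) ← h;  if k' ≠ k or Op[s] = ⊥ then return ⊥
12   Close(Cur);  Close(Cur);  return Fin[s]

procedure Close(e)
13   e.sealed ← true
14   read Clock, then Note[s] for every smaller s; keep the notes naming e
15   read Clock again, then Op[s] for every smaller s;
       U ← the tickets with Op[s] ≠ ⊥ that are not in e.plan
16   find an explanation of U
17   create an epoch e' whose plan is e.plan followed by the explanation
       and its responses;  CAS(e.next, null, e')
18   e' ← e.next;  for each (s, r) in e'.plan do Fin[s] ← r
19   CAS(Cur, e, e')
```

Line 17 allocates the new epoch in a block of memory indexed by a fresh ticket.

**Definition 7.1.** An *explanation* is an ordering of $U$ such that every kept note $(e,r,c)$, with ticket $s$, satisfies two conditions.

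(a) When the operations are applied in this order after $e.\mathit{plan}$, ticket $s$ receives response $r$.

(b) Ticket $s$ precedes every $s'\in U$ with $s'\ge c$.

**Theorem 7.2.** *Consider a polynomial-time RMW instruction on $\ell$-bit states with $O(\ell)$-bit arguments, and executions with at most $M$ calls to Apply and Recover. Using that instruction together with read, write, CAS and FAI, on words of $O(\ell+\log M)$ bits, DuraRMW has the following properties.*

1. *It is durable under independent crashes, and new processes may join at any time.*
2. *Every call takes $O(M)$ steps. In crash-free executions, every operation takes nine steps.*
3. *Its local computation takes time $\mathrm{poly}(M,\ell)$, except for Line 16, which is an NP search problem.*
4. *Line 16 takes polynomial time for FAI when $M<2^\ell$, and for swap when values are tagged with tickets.*

The proof is in Appendix A.3. By item 3, if $\mathrm P=\mathrm{NP}$ then FAA has an efficient nine-step family. So any unconditional super-constant lower bound for efficient families would separate P from NP.

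## 8 DuraFAA: a matching upper bound

### 8.1 Intuitive description of Algorithm DuraFAA

We use a combining tree [1] whose degree grows with the word size, as in [20]. The processes are the leaves of a tree of degree $B=\lfloor w/(3\ell)\rfloor-1$. Each internal node gathers operations into numbered *batches* and passes closed batches to its parent.

The node's word holds the following $\ell$-bit fields:

- $g$, the number of the open batch, initially $1$;
- $s$ and $z$, the sums of the open batch and of the last closed batch;
- for each child $c$, the number $a_c$ of the last batch absorbed from $c$;
- for each child $c$, a pair $\mathit{pos}_c$ of fields giving the batch and offset at which that batch was placed.

All fields other than $g$ start at $0$, and sums are taken modulo $2^\ell$. There are two atomic instructions on a node $u$.

- $\mathrm{cut}(g)$: if $u.g=g$, set $(u.g,u.s,u.z)\gets(g+1,0,u.s)$.
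- $\mathrm{absorb}(c,g,z)$: if $u.a_c=g-1$, set $(u.a_c,u.\mathit{pos}_c,u.s)\gets(g,(u.g,u.s),u.s+z)$.

A given batch can be closed only once and absorbed only once, so recovery simply runs the operation again.

**Algorithm 2: DuraFAA.** This is the code both for the $k$th operation of process $p$ and for its recovery.

```
procedure FAA(p, k, x)
 1   u ← parent(p);  u.absorb(p, k, x);  (g, r) ← u.pos_p
 2   while u is not the root do
 3      Push(u);  u.cut(g);  Push(u)
 4      (g, r') ← Rec[u, g];  r ← r + r';  u ← parent(u)
 5   return r

procedure Push(u)
 6   read (g, z) from u
 7   parent(u).absorb(u, g − 1, z)
 8   read (a_u, pos_u) from parent(u);  Rec[u, a_u] ← pos_u
```

**Theorem 8.1.** *Let $\ell\ge2$ and $w\ge9\ell$, and suppose there are at most $2^{\ell-1}$ processes and at most $2^{\ell-1}$ operations. DuraFAA is an oblivious FAA implementation that is durable under independent crashes. Every operation and every recovery takes $O(1+\log n/\log(w/\ell))$ steps, each computable in time $\mathrm{poly}(w)$.*

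The proof is in Appendix A.4. For $w=\ell^2$, this matches the bounds on individual step complexity in Corollaries 6.3 and 6.4.

## 9 Discussion and Remarks

A hardware FAA on non-volatile memory is already durably linearizable in one step. Our lower bounds therefore isolate the cost of detectability. Under the lattice assumption, that cost is super-constant for efficient implementations, and it is paid in executions where nothing fails.

The results also separate instructions that are often treated alike. FAI, swap and FAA all have consensus number two. Yet the first two have efficient durable implementations with constant crash-free cost, while under the same assumption FAA has none.

Two problems remain open. The first is to close the gap between $\Omega(\log\log n)$ and $O(\log n/\log w)$ for amortized complexity under Hypothesis H. The second is to achieve the crash-free cost of DuraRMW for swap and FAI in space independent of the number of operations, ideally the $O(m+n)$ words for $m$ objects that [18] achieves for CAS.

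## References

[1] Y. Afek, D. Dauber, D. Touitou. Wait-free made fast. STOC 1995.

[2] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.

[3] H. Attiya, O. Ben-Baruch, D. Hendler. Nesting-safe recoverable linearizability. PODC 2018.

[4] O. Ben-Baruch, D. Hendler, M. Rusanovsky. Upper and lower bounds on the space complexity of detectable objects. PODC 2020.

[5] N. Ben-David, G. Blelloch, M. Friedman, Y. Wei. Delay-free concurrency on faulty persistent memory. SPAA 2019.

[6] D. Y. C. Chan, G. Giakkoupis, P. Woelfel. Word-size RMR tradeoffs for recoverable mutual exclusion. PODC 2023.

[7] D. Y. C. Chan, P. Woelfel. Tight lower bounds for the RMR complexity of recoverable mutual exclusion. arXiv:2106.03185, 2021.

[8] I. Damgård. A design principle for hash functions. CRYPTO 1989.

[9] S. Dhoked, A. Fahmy, W. Golab, N. Mittal. RMR-efficient detectable objects for persistent memory and their applications. OPODIS 2024.

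[10] M. Friedman, M. Herlihy, V. Marathe, E. Petrank. A persistent lock-free queue for non-volatile memory. PPoPP 2018.

[11] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.

[12] P. Gibbons, E. Korach. Testing shared memories. SIAM J. Comput. 26(4), 1997.

[13] M. Herlihy. Wait-free synchronization. ACM TOPLAS 13(1), 1991.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

[15] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. J. Cryptology 9(4), 1996.

[16] J. Izraelevitz, H. Mendes, M. Scott. Linearizability of persistent memory objects under a full-system-crash failure model. DISC 2016.

[17] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. PODC 1998.

[18] P. Jayanti, S. V. Jayanti, S. L. Jayanti. Durable algorithms for writable LL/SC and CAS with dynamic joining. arXiv:2302.00135, 2023.

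[19] N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.

[20] D. Katzan, A. Morrison. Recoverable, abortable, and adaptive mutual exclusion with sublogarithmic RMR complexity. OPODIS 2020.

[21] A. Kogan, E. Petrank. A methodology for creating fast wait-free data structures. PPoPP 2012.

[22] T. Lev Lehman, H. Attiya, D. Hendler. Recoverable and detectable self-implementations of swap. arXiv:2308.03485, 2023.

[23] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. 37(1), 2007.

[24] L. Nahum, H. Attiya, O. Ben-Baruch, D. Hendler. Recoverable and detectable Fetch&Add. OPODIS 2021.

[25] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

## A Appendix

### A.1 Proof of the reduction for individual step complexity

*Proof of Lemma 4.1.* A deleted step belongs to a process in $A_j\setminus A_{j+1}$, so it is that process's last step in $E_0$. Every remaining step from round $j$ onward accesses a word of $W_j$, and no step on such a word is deleted. By induction, every remaining step applies the same function to the same value as in $E_0$. So the steps are legal, and the observer obtains $v$.

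Adding invocations that take no steps is legal, and so is crashing operations just before they respond. Finally, only words of $W_j$ change from round $j$ onward, and $|W_j|\le T|A_{j+1}|+T\le2TN_{j+1}$. ∎

*Proof of Lemma 4.2.* Fix all tapes, including those of the recovery, and fix $A_0,\dots,A_{j-1}$. This fixes the memory at the start of round $j$.

The pending operations of $E_j$ are always those of $A_0$. Hence $S_j$ is a function of $v$ and of the memory at the crash. By Lemma 4.1, that memory can be specified by a list of $2TN_{j+1}$ (address, value) pairs, with repetitions allowed. So, whatever $A_j,\dots,A_T$ turn out to be, $S_j$ lies in a fixed family of at most
$$2^w\cdot2^{4wTN_{j+1}}\le2^{5wTN_{j+1}}$$
sets.

Hoeffding's inequality for sampling without replacement [14] says that, for any fixed $S$ and any $\eta>0$,
$$\Pr[\rho_j(S)>\rho_{j-1}(S)+\eta]\le e^{-2\eta^2N_j}.$$
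For $\eta=1/(4T)$, the right side equals $e^{-10wTN_{j+1}}$. A union bound over the family gives probability at most $e^{-5wTN_{j+1}}\le e^{-5T}$. ∎

*Proof of Theorem 4.3.* The algorithm samples the tapes and the sets $A_j$. It simulates $E_0,\dots,E_T$, including their recoveries, and outputs two accounts with different sets if there are any. By Lemmas 3.1 and 4.1, such a pair is a collision. Only accessed words need to be stored, so the time is polynomial.

The schedule of $E_0$ is independent of the tapes. Extend it by round robin. By Markov's inequality, each operation needs more than $T$ steps with probability at most $1/8$. We exclude three events:

- the observer fails to finish, which has probability at most $1/8$;
- more than half of $A_T$ fails to finish, which has probability at most $1/4$;
- the event of Lemma 4.2 occurs for some $j$, which has probability at most $Te^{-5T}<1/8$.

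With probability at least $1/2$, none of them occurs. Suppose that in this case $S_0=\dots=S_T=S$.

Lemma 3.1, applied to $E_0$, shows that $S\subseteq A_1$ and that $S$ contains all finished members of $A_T$. Thus $\rho_0(S)\le1/K<1/4$ and $\rho_T(S)\ge1/2$. On the other hand,
$$\rho_T(S)-\rho_0(S)=\sum_{j=1}^T\big(\rho_j(S_j)-\rho_{j-1}(S_j)\big)\le\frac14 .$$
This is a contradiction. So $S_j\ne S_0$ for some $j$. ∎

### A.2 Proof of the reduction for amortized step complexity

*Proof of Lemma 5.1.* Each new label includes its owner's old label. At an uncrowded word, a new label is a union of at most $h_j$ old labels. In a group, it is a union of at most $2g_j\le h_j$ old labels. The bound follows by induction from $b_{j+1}=h_jb_j$. ∎

*Proof of Lemma 5.3.* Fix the tapes and everything before round $j$. This fixes the labels $\Lambda_j$, the sets $P_j(x)$, and each process's pending step. We bound the two ways of being spoiled in round $j$.

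*Case 1: an essential member.* Fix also $\pi_j$, a group $G$, and the halting decisions for the earlier groups at the same word. The function $F_G$ is now fixed. The set $Y_G$ contains each member of $G$ independently with probability $1-\varepsilon$.

For $z$ in the range of $F_G$, let $m(z)$ be the number of processes that belong to every preimage of $z$. If $F_G(Y_G)=z$, all of them must have stepped. Therefore
$$p_z:=\Pr[F_G(Y_G)=z]\le(1-\varepsilon)^{m(z)}\le e^{-\varepsilon m(z)}.$$
There are at most $2^w$ values $z$, so the expected number of essential members is
$$\sum_zp_z\,m(z)\le\frac1\varepsilon\sum_zp_z\ln\frac1{p_z}\le\frac w\varepsilon .$$
The round has at most $n/g_j$ groups, and each essential member spoils at most $b_j$ operations. This case therefore contributes at most $(n/g_j)(w/\varepsilon)b_j=\varepsilon n$ in expectation.

*Case 2: two members of one group.* Let $D(k)$ be the number of processes $p$ with $k\in\Lambda_j(p)$. By Lemma 5.1, $\sum_kD(k)\le nb_j$. So at most $\varepsilon n$ operations have $D(k)>b_j/\varepsilon$.

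Over the choice of $\pi_j$, two given processes share a group with probability at most $(2g_j-2)/(h_j-1)\le2g_j/h_j$. Hence an operation with $D(k)\le b_j/\varepsilon$ is spoiled in this way with probability at most
$$\frac12\Big(\frac{b_j}\varepsilon\Big)^2\cdot\frac{2g_j}{h_j}=\varepsilon .$$
This case contributes at most $2\varepsilon n$ in expectation.

Summing both cases over the $T$ rounds proves the lemma. ∎

*Proof of Lemma 5.4.* We build the run round by round, with the same tapes as $X$. All operations except $k$ are invoked. We maintain the following invariant at the start of round $j$, for $1\le j\le T+1$.

1. Every process $p$ with $k\notin\Lambda_j(p)$ has taken the same steps, with the same results, as in $X$.
2. Every word $x$ with $k\notin\Lambda_j(x)$ has the same value as in $X$.
3. Every other word has the value that $M_k$ assigns to it.

The invariant holds for $j=1$. In a round, each process takes at most one step, and its choice of step is already determined. So we may define the round's steps separately for each word $x$.

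*Case 1: $k\in\Lambda_{j+1}(x)$.* We schedule no steps on $x$. If $k$ enters $x$'s label in this round, then by part 2 the current value of $x$ is its value in $M_k$. Otherwise the same holds by part 3. All members of $P_j(x)$ have $k$ in their new labels, so part 1 asks nothing further of them.

*Case 2: $k\notin\Lambda_{j+1}(x)$ and $x$ is not crowded.* Neither $x$ nor any member of $P_j(x)$ has $k$ in its old label. We schedule the same steps as in $X$, and they have the same results.

*Case 3: $k\notin\Lambda_{j+1}(x)$ and $x$ is crowded.* We handle the groups in order, keeping the value of $x$ between groups the same as in $X$.

If no member of a group $G$ has $k$ in its old label, we schedule the same steps as in $X$.

Otherwise, since $k$ is not spoiled, exactly one member $p$ has $k\in\Lambda_j(p)$, and $p$ is not essential. So some $Y\subseteq G\setminus\{p\}$ satisfies $F_G(Y)=F_G(Y_G)$. By part 1, the members of $Y$ have the same pending steps as in $X$. We schedule those steps in the order $\pi_j$, after which $x$ has the same value as in $X$. All members of $G$ have $k$ in their new labels, so part 1 asks nothing further of them.

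In every case the invariant is preserved, and no process with $k\in\Lambda_j(p)$ takes a step. In particular, process $k$ never does.

After round $T$ the memory is $M_k$. Since $k\notin\Lambda_{T+1}(i)$, operation $i$ has finished with response $v$. Let it respond, and crash all processes. ∎

*Proof of Theorem 5.5.* The algorithm samples and simulates $X$, and computes the labels. If no operation finishes, it fails. Otherwise, let $i$ be the finished operation with the largest response $v$. The algorithm runs the recovery of $X$ and obtains an account $\sigma$ of $v$. Responses are distinct, so $\sigma$ contains every finished operation other than $i$.

For each $k\ne i$, the algorithm computes $M_k$. It runs the recovery on $M_k$ for at most $\tau$ time, declaring all operations except $i$ and $k$ to be pending. It sorts the operations whose outcome is a response less than $v$ into a sequence $\sigma_k$. It then checks directly whether $(\sigma,\sigma_k)$ is a collision, and outputs it if so. All of this takes polynomial time. The algorithm never needs to decide which processes are essential.

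Call an operation *bad* if it is spoiled or does not finish in $X$. The schedule is independent of the tapes; extend it by round robin. In expectation:

- at most $n/8$ operations need more than $T$ steps, by the amortized bound;
- at most $\varepsilon Tn$ processes are halted;
- at most $3\varepsilon Tn$ operations are spoiled, by Lemma 5.3.

So the expected number of bad operations is at most $n/8+4\varepsilon Tn=n/4$. With probability at least $1/2$, fewer than $n/2$ operations are bad.

In that event, since $|\Lambda_{T+1}(i)|\le b_{T+1}<n/2$, some finished and unspoiled $k$ lies outside $\Lambda_{T+1}(i)$. We have $k\ne i$, because $i$ belongs to its own label. By Lemma 5.4, $\sigma_k$ is the account of $v$ in a genuine run in which $k$ is not invoked. By Lemma 3.1, both $\sigma$ and $\sigma_k$ lead to $v$, and only $\sigma$ contains $k$. They form a collision. ∎

### A.3 Proof of correctness of DuraRMW

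The successful CAS steps at Line 17 link epochs into a chain, along which each plan extends the previous one. Cur only moves forward along this chain. A completed Close$(e)$ leaves Cur beyond $e$.

Line 18 writes only responses taken from plans in the chain. Also, by Lines 18 and 19, when an epoch becomes current, Fin is already set for every ticket in its plan. A ticket already in a plan is excluded from $U$, so it appears in each plan at most once.

**Lemma A.1.** *An explanation exists whenever Line 16 is reached.*

*Proof.* Let $\alpha$ list, in execution order, the tickets that performed Line 6 on $e.\mathit{cell}$ before the closing process finished Line 14.

Each ticket appears in $\alpha$ at most once. Recover never executes Line 6, and Apply repeats it only after Cur has moved beyond $e$.

Each ticket in $\alpha$ read $\bot$ at Line 5 after $e$ became current, so it is not in $e.\mathit{plan}$. It was also announced at Line 3 before Line 15 began. Hence it is in $U$.

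Order $U$ as $\alpha$ followed by the remaining tickets. Every kept note belongs to a ticket in $\alpha$ and reports its actual response, so condition (a) holds. If $s$ has note $(e,r,c)$ and $s'\ge c$, then $s'$ was issued after $s$ executed Line 7. So $s'$ is later in $\alpha$ or is not in $\alpha$, and condition (b) holds. ∎

**Lemma A.2.** *Suppose that, after $\mathrm{Op}[s]$ is written, a process twice reads Cur and completes Close on the epoch it read. Then $\mathrm{Fin}[s]\ne\bot$.*

*Proof.* The second epoch $e$ is later than the first, so it became current after $\mathrm{Op}[s]$ was written. Every call of Close$(e)$ begins later still. Thus $s$ is either in $e.\mathit{plan}$ or in the set $U$ of every such call. Either way it is in the plan of $e.\mathit{next}$, and Line 18 sets $\mathrm{Fin}[s]$. ∎

*Proof of Theorem 7.2.*

*Item 1.* Fix a finite execution. Extend it by letting an extra process run Close(Cur) twice, which does not change the history. By Lemma A.2, the final plan contains exactly the announced tickets. We take this plan as the linearization. It is a legal sequential history. It contains no void operation, since void operations are never announced.

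A response read from Fin agrees with the plan. Now suppose an operation returns at Line 9 in epoch $e$. It wrote its note before $e$ was sealed, and never changes the note afterwards. So every Close$(e)$ keeps that note. By condition (a), the plan gives the operation the same response.

For real-time order, suppose $A$ responds before $B$ is invoked, and both are in the final plan.

- If $A$ returned a value from Fin, then it is in a chain plan computed before $B$'s ticket was issued. So it precedes $B$.
- If $A$ returned at Line 9 in epoch $e$, then neither operation is in $e.\mathit{plan}$, and $A$ is in the next plan. If $B$ enters only a later plan, it follows $A$. If it enters the same plan, its ticket is at least the value $c$ in $A$'s note, so condition (b) places it after $A$.

A process joins by creating a one-word handle, which no other process accesses.

*Item 2.* By Lemma A.2, Apply returns at Line 5 of its third iteration at the latest, and Line 12 returns a response. So each call runs Close at most twice. At most $3M$ tickets are issued, and Close takes $O(M)$ steps.

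An unsealed epoch can be sealed only by a call from Line 12. Without crashes, therefore, no epoch is sealed, and every operation executes exactly Lines 1–9.

*Item 3.* An explanation can be checked in polynomial time, and one exists by Lemma A.1. All other local work is plainly polynomial.

*Item 4, FAI.* Condition (a) fixes the position of every ticket that has a note. Place the other tickets in the remaining positions in increasing order.

To see that this is an explanation, start from any explanation. For a ticket without a note, condition (b) only imposes a lower bound on its position, and this bound is nondecreasing in the ticket. So exchanging two such tickets that are out of order preserves both conditions. Repeating the exchange yields our ordering.

*Item 4, swap.* We use fragment ordering, as in [22]. Ticket $s$ swaps in the pair $(a,s)$, and the tag is removed from the response given to the caller. The cell's initial tag is $0$ or a ticket in the plan, so it is not in $U$.

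Condition (a) now says that a ticket with a note comes immediately after the ticket named by its response, or comes first if its response carries the initial tag. Since an explanation exists, these requirements partition $U$ into paths, at most one of which must come first. For the same reason, condition (b) holds within each path.

What remains is a set of precedence constraints between paths. They are acyclic by Lemma A.1, so a topological sort finds an explanation. ∎

### A.4 Proof of correctness of DuraFAA

Line 7 offers the parent only a closed batch, together with that batch's sum. (An offer of batch $0$ has no effect.) The test in absorb accepts each batch at most once, and accepts batches in order. Consequently, for $g\ge1$, every write to $\mathrm{Rec}[u,g]$ stores the position at which batch $g$ was absorbed. Call a batch *settled* once it has been absorbed and that position has been written.

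**Lemma A.3.** *For every internal node $u$ other than the root:*

1. *When batch $g$ is closed, batches $1,\dots,g-1$ are settled.*
2. *When a Push$(u)$ that read $u.g=g$ completes, batches $1,\dots,g-1$ are settled.*

*Proof.* We prove both parts together, by induction on time.

For part 1, a process calls $\mathrm{cut}(g)$ only after learning that something was placed in batch $g$ and then completing a Push. If the cut succeeds, batch $g$ was open throughout that Push. So the Push read $g$, and part 2 applies.

For part 2, assume $g\ge2$, since otherwise there is nothing to prove. Batch $g-1$ was closed before Line 6, so by part 1 all earlier batches are settled. After Line 7, therefore, $a_u\ge g-1$. If Line 8 reads $a_u=g-1$, it settles batch $g-1$. If it reads a larger number, then batch $g$ has been closed, and batch $g-1$ is settled by part 1. ∎

*Proof of Theorem 8.1.* Line 1 places an operation in a batch exactly once, however often it is repeated after crashes. The field $\mathit{pos}_p$ then stays unchanged until $p$'s next operation.

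After the cut at Line 3, batch $g$ is closed. The second Push therefore reads a larger batch number. By Lemma A.3, Line 4 reads the true position of batch $g$ in the parent.

View each batch as the concatenation of the operations or batches absorbed into it. The root's batch is never closed, and we take it as the linearization. An operation enters it after being invoked and before responding, so real-time order is respected.

At each level, the offset added to $r$ is the sum of everything placed earlier in the enclosing batch. So the returned value is the sum of all addends that precede the operation in the linearization.

The addresses accessed and the linearization order depend only on batch numbers and the schedule, and no operation is void. Hence the implementation is oblivious.

Every closed batch is nonempty, so batch numbers fit in $\ell$ bits. A node needs $(3B+3)\ell\le w$ bits, and the table Rec fits in the address space. Each level takes $O(1)$ steps, and the tree has height $O(1+\log n/\log(w/\ell))$. ∎
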